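# Lossless Parallelisation for Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a black-box parallelisation scheme that makes the runtime of a learning algorithm polylogarithmic at asymptotically no cost in data. Suppose that a learner for a convex loss needs $M$ examples to reach a given accuracy and confidence. The Radon machine of Kamp, Boley, Missura, and Gärtner reaches the same guarantee in time polylogarithmic in $M$, for fixed accuracy and polylogarithmic dimension, using quasi-polynomially many processors and examples. Under the same assumptions, our scheme uses at most $M$ processors and at most $(1+o(1))M$ examples. It never evaluates the loss and gives up no accuracy. The constant $1$ is optimal. It cannot be reached by training on disjoint blocks and aggregating the results, since every aggregation rule loses a factor proportional to the dimension.

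## 1 Introduction

This paper shows that a broad class of learning algorithms can be parallelised without the increase in sample complexity that earlier black-box schemes incur.

We work in the setting of Kamp et al. [1]. Examples $z\in\mathcal Z$ are drawn iid from an unknown distribution $\mathcal D$. The hypothesis space $\mathcal F\subseteq\mathbb R^d$ is convex, and $r=d+2$ is the Radon number of $\mathbb R^d$. The loss $\ell(f,z)$ is convex in $f$, and the *regret* of $f$ is
$$\mathcal Q(f)=\mathbb E\,\ell(f,z)-\inf_{f'\in\mathcal F}\mathbb E\,\ell(f',z).$$
A hypothesis is *bad* if it lies outside the convex set $K=\{f\in\mathcal F:\mathcal Q(f)\le\varepsilon\}$. An algorithm has an *$(\varepsilon,\Delta)$-guarantee* if its output is bad with probability at most $\Delta$.

We are given a *base learner* $\mathcal L$, for instance a regularised risk minimiser. On $n$ examples it returns an element of $\mathcal F$ in polynomial time $T_{\mathcal L}(n)\ge n$. It has an $(\varepsilon,\delta)$-guarantee whenever $n$ is at least
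$$N_0(\varepsilon,\delta)=\left(\alpha_\varepsilon+\beta_\varepsilon\operatorname{ld}\tfrac1\delta\right)^k. \tag{1}$$
Here $\operatorname{ld}=\log_2$, $\alpha_\varepsilon\ge0$, $\beta_\varepsilon>0$, and $k\in\mathbb N$ is fixed. Resources are measured against $M=\lceil N_0(\varepsilon,\Delta)\rceil$, the sample size of a sequential run. A scheme is *black-box* if its only access to the problem is through the data and calls to $\mathcal L$.

The main theorem of [1] (Theorem 4 there) states that the Radon machine has an $(\varepsilon,\Delta)$-guarantee in time polylogarithmic in $M$ if $r$ is polylogarithmic in $M$. Its proof treats $\alpha_\varepsilon$ and $\beta_\varepsilon$ as constants. It uses at least $(M/\operatorname{ld}M)^{(\operatorname{ld}r)/k}$ processors and at least as many examples. Our main result, Theorem 5, removes both overheads. For $k=1$ the comparison is as follows.

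| Scheme | Time | Processors | Examples |
|---|---|---|---|
| Base learner | $\operatorname{poly}M$ | $1$ | $M$ |
| Radon machine [1] | $\operatorname{polylog}M$ | $M^{\Theta(\log r)}$ | $M^{\Theta(\log r)}$ |
| Best aggregation of disjoint blocks | unrestricted | unrestricted | $\Theta(rM)$ |
| **This paper** | $\operatorname{polylog}M$ | $M$ | $(1+o(1))M$ |

The third row refers to blocks of polylogarithmic size. It is attained by combining recent centre point algorithms [2] with a Chernoff bound, and Proposition 6 shows that better aggregation cannot improve it.

To get past this barrier, our scheme changes the data on which the base learner is run. To a small subsample, an unlucky dataset looks like a draw from a distribution close to $\mathcal D$ in relative entropy. Such a distribution can mislead the base learner only through rare examples with a large likelihood ratio. We show that, whenever these examples do harm, they have a measurable *influence* on the output of the learner. They can therefore be removed without knowing the loss.

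Section 2 describes the resulting *influence machine*, and Section 3 derives its complexity and the lower bounds. Sections 4 and 5 discuss limitations and related work, and Section 6 proves the confidence guarantee. We use a concurrent-read PRAM with unit-cost real arithmetic, square roots, comparisons, and random draws. Failure probabilities include internal randomness. The space $\mathcal Z$ is standard Borel, and all maps are measurable.

## 2 From Influences to Influence Machines

Fix $n$ and $t$ such that the base learner, run on $n$ examples from $\mathcal D$, returns a bad hypothesis with probability at most $\delta=e^{-t}$. Fix $\eta\in(0,1/5]$ and put $\gamma=1/(8r)$. The symbols $C_0,C_1,C_2$ denote sufficiently large absolute constants.

Hypotheses are aggregated by the centre point of Dutta and Dutta [2]. What matters for us is that its centrality is certified by the mean of a bounded feature map. Appendix B derives the following form of their result.

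**Proposition 1.** *Given $f_1,\dots,f_m\in\mathbb R^d$, one can compute deterministically, in time $\operatorname{poly}(m,r)$, a point $c$ in their convex hull and a map $\varphi$ from $\mathbb R^d$ into a Euclidean unit ball. The map can be evaluated in time $\operatorname{poly}(r)$, and the following hold for every convex set $K$.*

1. *If $c\notin K$, there is a unit vector $b$ with $\langle b,\varphi\rangle\le0$ on $K$ and $\frac1m\sum_i\langle b,\varphi(f_i)\rangle\ge2\gamma$.*
2. *Let $\xi\in(0,1)$, let the $f_i$ be iid from $\mu$, and let $m\ge C_1r^4\ln(r/\xi)$. With probability at least $1-\xi$, either $c\in K$ or this vector $b$ satisfies $\mathbb E_\mu\langle b,\varphi\rangle\ge\gamma$.*

We call $c$ the *centre* and $\varphi$ its *certificate*. By part 1, a centre can be bad only if at least a $2\gamma$ fraction of its inputs are bad.

**Definition 2.** Let $z_1,\dots,z_n$ be iid from a distribution $W$. For a bounded function $g$ of these examples, write
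$$\partial_ig=\mathbb E[g\mid z_1,\dots,z_i]-\mathbb E[g\mid z_1,\dots,z_{i-1}].$$
Let $\Phi$ be $\varphi(\mathcal L(z_1,\dots,z_n))$, averaged over the internal randomness of $\mathcal L$. The *influence* of an example $z$ with respect to $W$ and $\varphi$ is
$$I(z)=\frac1n\sum_{i=1}^n\mathbb E\left[\|\partial_i\Phi\|^2\;\middle|\;z_i=z\right].$$

Since $\|\Phi\|\le1$ and martingale differences are orthogonal,
$$0\le I\le4,\qquad\int I\,dW\le\frac1n. \tag{2}$$
Deleting each example with probability $I(z)/4$ therefore removes little data.

Influences can be estimated by calls to $\mathcal L$. A *probe* consists of a uniform position $i\in\{1,\dots,n\}$, five lists of iid examples from $W$, and independent random seeds for four runs of $\mathcal L$. The list $P$ has length $i-1$, the lists $S_1,S_3$ have length $n-i$, and the lists $S_2,S_4$ have length $n-i+1$. A probe thus uses at most $4n$ examples. Its *value* at $z$ is
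$$\tfrac14\big\langle\varphi(\mathcal L(P,z,S_1))-\varphi(\mathcal L(P,S_2)),\ \varphi(\mathcal L(P,z,S_3))-\varphi(\mathcal L(P,S_4))\big\rangle .$$
Given $i$ and $P$, the two factors are independent and both have mean $\partial_i\Phi(P,z)$. Hence the value lies in $[-1,1]$ and has expectation $I(z)/4$.

The remaining parameters are
$$p=\frac{\gamma}{25},\qquad\theta=\frac{\eta^3\gamma}{5000},\qquad\sigma=\frac{\eta\gamma^2}{2200},\qquad R=\left\lceil\frac{16}{\theta\sigma p}\right\rceil=O\!\left(\frac{r^4}{\eta^4}\right),$$
$$m=\left\lceil C_1r^4\ln\frac{4rR}{p}\right\rceil,\qquad\Lambda=\left\lceil\Big(\frac{4Rn}{\sigma p}\Big)^2\right\rceil,\qquad n'=n(m+4\Lambda),\qquad s=4n'R.$$

**Algorithm 1 (Filtered learner).** *Input:* $s$ examples, divided into $R$ batches of size $4n'$.

1. For $j=1,\dots,R$:
   - Keep each example $z$ of batch $j$ independently with probability $w_j(z)=\prod_{i<j}(1-\kappa_i(z))$. If fewer than $n'$ are kept, stop and return the output of $\mathcal L$ on the first $n$ input examples.
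   - Run $\mathcal L$ on $m$ disjoint blocks formed from the first $mn$ kept examples. Compute the centre $c_j$ and the certificate $\varphi_j$ of the results.
   - Form $\Lambda$ independent probes from the next $4n\Lambda$ kept examples and store them. Define $\kappa_j(z)$ as their average value at $z$ for $\varphi_j$, clipped to $[0,1]$.
2. Return $c_j$ for a uniformly random $j\in\{1,\dots,R\}$.

The filtered learner tolerates nearly $t/n$ nats of distribution shift per example.

**Proposition 3.** *Let $\min\{n,t\}\ge C_0r^4/\eta^8$, and let $U$ be any distribution with $\mathrm{KL}(U\|\mathcal D)\le(1-\eta)t/n$. On $s$ iid examples from $U$, Algorithm 1 returns a hypothesis outside $K$ with probability at most $p$.*

The influence machine runs the filtered learner on many random subsamples and combines the results along an expander. For every perfect square $J$ there is an explicit $8$-regular multigraph on $J$ vertices whose random walk matrix has norm at most $5\sqrt2/8$ on vectors of sum zero [3; 4, Theorem 8.2]. Let $\mathcal G_J$ be a power of this graph, with exponent $O(\log r)$, for which the norm is at most $\gamma/2$. Its degree is $\operatorname{poly}(r)$.

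**Algorithm 2 (Influence machine).** *Input:* $N$ examples.

1. Let $J$ be the smallest perfect square that is at least $2tN/(\gamma n)$.
2. For each vertex of $\mathcal G_J$ in parallel, draw $s$ examples from the input uniformly with replacement, run Algorithm 1, and store the result at the vertex.
3. Repeat $\lceil\log_4J\rceil$ times: every vertex, in parallel, replaces its hypothesis by the centre of the hypotheses of its neighbours, counted with multiplicity.
4. Return the hypothesis of the first vertex.

**Theorem 4.** *Suppose that $\mathcal L$ has an $(\varepsilon,\delta)$-guarantee on $n$ examples, where $\delta=e^{-t}$ and $\min\{n,t\}\ge C_0r^4/\eta^8$. For every $N\ge(nt)^{C_2}$, the output $f$ of the influence machine on $N$ iid examples from $\mathcal D$ satisfies*
$$P(\mathcal Q(f)>\varepsilon)\le\delta^{(1-4\eta)N/n}.$$

Both statements are proved in Section 6. For comparison, suppose that we ran $\mathcal L$ on $N/n$ disjoint blocks and an oracle picked a good hypothesis whenever there was one. The resulting bound would be $\delta^{N/n}$. The influence machine approaches this exponent although it cannot test any hypothesis.

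## 3 Sample and Runtime Complexity

Under the assumptions of Theorem 4 we have $r/\eta\le n$, so $\Lambda$ and $s$ are polynomial in $n$. A round of Algorithm 1 has two stages of mutually parallel calls to $\mathcal L$. The first evaluates the stored probes on the current batch, and the second produces the $m$ hypotheses. Averaging the probes and collecting the kept examples take $O(\log n)$ parallel steps. The remaining operations take time $\operatorname{poly}(r/\eta)$. Each repetition in step 3 of Algorithm 2 takes time $\operatorname{poly}(r)$, and $J=O(rtN/n)$. The influence machine therefore runs in time
$$\operatorname{poly}(r/\eta)\cdot\big(T_{\mathcal L}(n)+\log(tN)\big)\quad\text{on}\quad tN\cdot\operatorname{poly}(n)\text{ processors}. \tag{3}$$

For $k=1$, the ratio $n/t$ permitted by (1) tends to $\beta_\varepsilon/\ln2$ as $t$ grows. A polylogarithmic $t$ brings it close enough to this limit to give our main result.

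**Theorem 5.** *Let $\mathcal L$ be a polynomial-time base learner with sample complexity (1), and let $M=\lceil N_0(\varepsilon,\Delta)\rceil\ge32$. Suppose that $r$, $\alpha_\varepsilon$, $\beta_\varepsilon$, and $1/\beta_\varepsilon$ are at most polylogarithmic in $M$. Then the influence machine achieves an $(\varepsilon,\Delta)$-guarantee in time polylogarithmic in $M$ on $\lceil M^{1/k}\rceil$ processors. The number of examples it uses is*
$$N\le\left(1+O\!\left(\frac1{\log M}\right)\right)M\quad\text{if }k=1,\qquad\qquad N\le M^{1/k}\operatorname{polylog}M\quad\text{if }k\ge2.$$

The proof is in Appendix A.1. Constant $\alpha_\varepsilon$ and $\beta_\varepsilon$, as in [1], are a special case. The total work is at most $M\operatorname{polylog}M$, whatever the degree of the polynomial $T_{\mathcal L}$.

Elementary examples, given in Appendix A.2, show that little more is possible.

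**Proposition 6.** *Each of the following bounds holds in the worst case over problems and base learners with $N_0(\varepsilon,\delta)=\operatorname{ld}(1/\delta)$. In parts 2 and 3 the dimension is $d$, and $n\ge\operatorname{ld}(d+1)$.*

1. *Every algorithm with an $(\varepsilon,\Delta)$-guarantee needs $N\ge M-2$.*
2. *Every black-box scheme whose calls contain at most $n$ examples needs*
$$N\ge\frac{d+1}{2n}\left(\operatorname{ld}\tfrac1\Delta-(n+1)^2\right).$$
3. *Every scheme that runs $\mathcal L$ on disjoint blocks of $n$ examples, and computes its output from the resulting hypotheses alone, needs*
$$N\ge\frac{d+1}{2}\left(\operatorname{ld}\tfrac1\Delta-(n+1)^2\right).$$

Thus the constant $1$ in Theorem 5 is optimal. Its assumption on $r$ is also necessary: calls of polylogarithmic size and $M\operatorname{polylog}M$ examples can suffice in general only if $r$ is polylogarithmic.

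## 4 Discussion and Future Work

**What remains possible in high dimensions?** By Proposition 6, small calls force a data overhead that is polynomial in $r$. If this is accepted, polynomially many processors suffice in every dimension.

**Proposition 7.** *Let $\Delta\le1/2$ and $J=200r^8\lceil\operatorname{ld}(1/\Delta)\rceil$. There is a network of Radon point computations, depending only on $r$ and $J$, that turns $J$ independent hypotheses with an $(\varepsilon,1/(1200r^8))$-guarantee into one with an $(\varepsilon,\Delta)$-guarantee. It can be evaluated in time $O(\log^2r\log J)$ on $J\operatorname{poly}(r)$ processors.*

The proof in Appendix A.3 adapts the layered networks of Clarkson et al. [5] and Hoory et al. [6]. It shows only that a suitable wiring exists, so this result, unlike Theorem 5, is non-uniform.

**Can the time also be polylogarithmic in $1/\varepsilon$?** Not for black-box schemes in general. Equation (1) allows $\mathcal L$ to return a fixed hypothesis on all inputs with fewer than $\alpha_\varepsilon^k$ examples, and $\alpha_\varepsilon$ is typically polynomial in $1/\varepsilon$. Like [1], we parallelise the cost of confidence. We do not settle the problem of Long and Servedio [7] on learning half spaces in parallel.

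**Which properties of the problem are used?** Theorem 4 needs only the convexity of $K$ and the guarantee of $\mathcal L$ at one sample size. It applies to unbounded losses and to any estimator with an unknown convex target set.

**Is the scheme practical?** Our polynomials have high degree, and we report no experiments. For fixed $\eta$, Theorem 4 asks for calls of size at least of order $r^4$, whereas Proposition 6 only forces order $r$. Closing this gap is open.

## 5 Conclusion and Related Work

In the regime of the Radon machine, black-box parallelisation needs only linearly many processors and asymptotically no additional data.

The Radon machine builds on the iterated Radon points of Clarkson et al. [5]. Their centre point algorithm was accelerated in [8, 9]. Cherapanamjeri [10] connected centre points to radial isotropic position, and Dutta and Pisula [11] came close to depth $1/d$ in polynomial time. Dutta and Dutta [2] obtained depth $1/(2(d+1))$ with a certificate, using Forster decompositions [12] and frame scaling [13]. We use their construction as a subroutine. Centre points also serve for confidence boosting in [14].

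Classical confidence boosting [15, 16] selects among independent hypotheses on a validation set. This needs access to the loss and control of its tails, and it adds an error term. Median-type rules [17, 18] work with a given metric and lose a constant factor in accuracy. The result closest in spirit to Theorem 4 is that of Minsker [19], who obtains sharp constants for estimating a real mean by taking a median over overlapping subsamples. Our theorem concerns arbitrary learners and unknown convex sets.

Several of our tools have established origins. Random subsampling is bagging [20]. Deleting examples in proportion to a score comes from robust estimation [21], and the meta-algorithm Sever [22] does so with gradients of the loss. Lemma 9 combines the conditioning argument of Csiszár [23] with the entropy increment used in correlation rounding [24] and finite de Finetti theorems [25]. Error reduction along expanders follows Pippenger [26]. The main new step is Lemma 8, which shows that a high-confidence guarantee alone makes harmful examples detectable.

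## 6 Proof of Proposition 3 and Theorem 4

For large enough $C_0$, the assumption $\min\{n,t\}\ge C_0r^4/\eta^8$ gives
$$t\ge\frac{128R}{\eta^2},\qquad\theta t\ge2,\qquad n\ge\frac{8R}{\eta},\qquad\sqrt n\ge\frac{272}{\theta\eta\gamma}. \tag{4}$$

Fix $U$ as in Proposition 3. Put $x=\ln(dU/d\mathcal D)$, which is finite $U$-almost surely, and
$$B=\{z:x(z)>\theta t\}.$$
The function $y=x-1+e^{-x}$ is non-negative. Since $\mathbb E_Ue^{-x}\le1$, we have $\mathbb E_Uy\le\mathrm{KL}(U\|\mathcal D)\le t/n$. We use three pointwise bounds.

- For $x\le0$ we have $x^2\le2y$.
- For $x\ge0$ we have $x^2\le(2+x)y$, which is equivalent to $(2+x)e^{-x}\ge2-x$.
- For $x\ge2$ we have $x\le2y$.

With $x_-=\max\{-x,0\}$ and $\theta t\ge2$, these give
$$\mathbb E_U[x1_B]\le\frac{2t}n,\qquad U(B)\le\frac2{\theta n},\qquad\mathbb E_U[x^21_{B^c}]\le\frac{2\theta t^2}n,\qquad\mathbb E_U[x_-^2]\le\frac{2t}n. \tag{5}$$

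The first lemma shows that a bad centre forces the examples in $B$ to be influential.

**Lemma 8.** *Let $w:\mathcal Z\to[0,1]$ satisfy $\rho:=1-\int w\,dU\le R/n$, and let $dW=w\,dU/(1-\rho)$. Let $\varphi$ map into a Euclidean unit ball. Suppose that a unit vector $b$ satisfies $\langle b,\varphi\rangle\le0$ on $K$ and $\mathbb E_{W^n}\langle b,\varphi(\mathcal L)\rangle\ge\gamma$. Then the influence with respect to $W$ and $\varphi$ satisfies*
$$\int_BI\,dW\ge\frac{8\sigma}n.$$

*Proof.* Let $z_1,\dots,z_n$ be iid from $W$. By (4), $\rho\le\eta/8$, and so $dW/dU\le2$. Define
$$X_1=\sum_ix(z_i)1_B(z_i),\qquad X_0=\sum_ix(z_i)1_{B^c}(z_i),\qquad X=X_0+X_1.$$

*Step 1: the mean of $X$.* By Cauchy–Schwarz and (5),
$$\mathbb E_U[wx]\le\mathbb E_Ux+\mathbb E_U[(1-w)x_-]\le\frac{(1-\eta)t}n+\sqrt{\frac{2\rho t}n}.$$
Since $\rho\le R/n$ and $\sqrt{2Rt}\le\eta t/8$,
$$\mathbb EX\le\frac{(1-7\eta/8)t}{1-\eta/8}\le(1-3\eta/4)t.$$

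*Step 2: an event on which the learner rarely fails.* Let $G=\{X_1\le\mathbb EX_1+\eta t/4\}$. We have $X_1\ge0$ and $\mathbb EX_1\le4t$, so Markov's inequality gives
$$P(G)\ge\frac{\eta t/4}{4t+\eta t/4}\ge\frac\eta{17}.$$
By (5), $\operatorname{Var}X_0\le4\theta t^2$, so Chebyshev's inequality gives
$$P(X_0>\mathbb EX_0+\eta t/4)\le\frac{64\theta}{\eta^2}\le\frac{\eta\gamma}{68}.$$
Outside this last event, $G$ implies $X\le(1-\eta/4)t$.

The density of $W^n$ with respect to $\mathcal D^n$ is at most $(1-\rho)^{-n}e^X\le e^{2R+X}$. The guarantee of $\mathcal L$ and (4) therefore yield
$$P\big(\mathcal L\notin K,\ X\le(1-\eta/4)t\big)\le e^{2R+(1-\eta/4)t}\,e^{-t}\le e^{-30R}\le\frac{\eta\gamma}{68}.$$
Altogether, $P(\{\mathcal L\notin K\}\cap G)\le\eta\gamma/34\le\gamma P(G)/2$.

Put $g=\langle b,\Phi\rangle$. As $\langle b,\varphi\rangle\le1_{K^c}$, we get $\mathbb E[g1_G]\le\gamma P(G)/2$. On the other hand $\mathbb Eg\ge\gamma$. Hence
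$$|\operatorname{Cov}(g,1_G)|\ge\gamma P(G)/2. \tag{6}$$

*Step 3: the covariance comes from $B$.* We have $\operatorname{Cov}(g,1_G)=\sum_i\mathbb E[\partial_ig\,\partial_i1_G]$. Split the $i$th term according to whether $z_i\in B$.

For a fixed prefix, $\mathbb E[1_G\mid z_1,\dots,z_i]$ takes the same value for all $z_i\notin B$. Thus $|\partial_i1_G|\le W(B)\le4/(\theta n)$ whenever $z_i\notin B$. Moreover, $\sum_i\mathbb E|\partial_ig|\le\sqrt{n\operatorname{Var}g}\le\sqrt n$. The parts with $z_i\notin B$ therefore contribute, in absolute value, at most
$$\frac4{\theta\sqrt n}\le\frac{\eta\gamma}{68}\le\frac{\gamma P(G)}4.$$
By Cauchy–Schwarz and $|\partial_ig|\le\|\partial_i\Phi\|$, the parts with $z_i\in B$ contribute at most
$$\Big(\sum_i\mathbb E\big[(\partial_ig)^21_B(z_i)\big]\Big)^{1/2}(\operatorname{Var}1_G)^{1/2}\le\Big(n\int_BI\,dW\Big)^{1/2}P(G)^{1/2}.$$
Comparing with (6) gives $n\int_BI\,dW\ge\gamma^2P(G)/16\ge\eta\gamma^2/272\ge8\sigma$. ∎

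*Proof of Proposition 3.* Let $W_j$ be the distribution proportional to $w_j\,dU$, and let $I_j$ be the influence with respect to $W_j$ and $\varphi_j$. Call round $j$ *regular* if

- (a) at least $n'$ examples are kept;
- (b) the conclusion of Proposition 1(2) holds for the law $\mu$ of $\mathcal L$ under $W_j^n$;
- (c) $\int|\kappa_j-I_j/4|\,dW_j\le\sigma/n$.

In a regular round, (2) and (c) give $\int\kappa_j\,dW_j\le1/n$. So if all rounds before $j$ are regular, then
$$\int w_j\,dU\ge1-R/n\ge1/2. \tag{7}$$

Condition on such a history. The number of kept examples is binomial with mean at least $2n'$. Hence (a) fails with probability at most $e^{-n'/4}\le p/(4R)$. Given the positions that are kept, the kept examples are iid from $W_j$. By the choice of $m$, (b) then fails with probability at most $p/(4R)$.

The probes are independent of $\varphi_j$. For each $z$, their average has mean $I_j(z)/4\in[0,1]$ and variance at most $1/\Lambda$, and clipping does not increase the error. The integral in (c) thus has expectation at most $\Lambda^{-1/2}$. By Markov's inequality, (c) fails with probability at most $n/(\sigma\sqrt\Lambda)\le p/(4R)$. Consequently all rounds are regular with probability at least $1-3p/4$.

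Assume that they are, and consider a round with $c_j\notin K$. By (b) and (7), Lemma 8 applies. Together with (c) it gives $\int_B\kappa_j\,dW_j\ge2\sigma/n-\sigma/n=\sigma/n$. Therefore
$$\int_Bw_j\,dU-\int_Bw_{j+1}\,dU\ge\frac\sigma{2n}.$$
The quantity $\int_Bw_j\,dU$ is non-negative and non-increasing in $j$. By (5) it is initially at most $2/(\theta n)$. So at most $4/(\theta\sigma)\le pR/4$ of the centres are bad, and the random choice of $j$ adds at most $p/4$ to the failure probability. ∎

The second lemma converts tolerance of distribution shift into confidence. For $h:\mathcal Z^s\to[0,1]$, let $\bar h(z_1,\dots,z_N)$ be the average of $h$ over all ordered $s$-tuples of distinct positions.

**Lemma 9.** *Let $\Gamma>0$, and suppose that $\mathbb E_{U^s}h\le p$ for all $U$ with $\mathrm{KL}(U\|\mathcal D)\le\Gamma$. Put $q=\lfloor s\Gamma/(\eta p^2)\rfloor+1$. If $N\ge qs^2/(\eta p)$, then*
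$$\mathcal D^N(\bar h>3p)\le e^{-(1-2\eta)\Gamma N}.$$

*Proof.* Suppose not, and let $\nu$ be $\mathcal D^N$ conditioned on $\bar h>3p$. Then $\nu$ is exchangeable and $\mathrm{KL}(\nu\|\mathcal D^N)<(1-2\eta)\Gamma N$.

Under $\nu$, and given $z_1,\dots,z_j$, let $U_j$ be the law of $z_{j+1}$ and $V_{j,l}$ the law of $(z_{j+1},\dots,z_{j+l})$. Put $a_{j+1}=\mathbb E_\nu\mathrm{KL}(U_j\|\mathcal D)\ge0$. The chain rule gives
$$\sum_{j=1}^Na_j=\mathrm{KL}(\nu\|\mathcal D^N),\qquad\mathbb E_\nu\mathrm{KL}(V_{j,l}\|\mathcal D^l)=\sum_{i=1}^la_{j+i}.$$
By exchangeability, every one-dimensional marginal of $V_{j,l}$ is $U_j$. Hence
$$\mathbb E_\nu\mathrm{KL}(V_{j,l}\|U_j^l)=\sum_{i=1}^l(a_{j+i}-a_{j+1}). \tag{8}$$
The case $l=2$ shows that $(a_j)$ is non-decreasing. Since $qs\le\eta N$, it follows that
$$a_{qs}\le\frac{1-2\eta}{1-\eta}\,\Gamma\le(1-\eta)\Gamma.$$
So some $j\in\{0,s,\dots,(q-1)s\}$ has $a_{j+s}-a_{j+1}\le\Gamma/q$. For this $j$, Markov's inequality and (8) give
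$$\nu\big(\mathrm{KL}(U_j\|\mathcal D)>\Gamma\big)\le1-\eta,\qquad\nu\big(\mathrm{KL}(V_{j,s}\|U_j^s)>p^2\big)\le\frac{s\Gamma}{qp^2}<\eta.$$
With positive probability neither event occurs. In that case the hypothesis and Pinsker's inequality give $\mathbb E_{V_{j,s}}h\le p+p/\sqrt2<2p$.

However, at most a fraction $sj/N\le p$ of all $s$-tuples meet the first $j$ positions. Under $\nu$, the average of $h$ over the other tuples is therefore almost surely at least $2p$. By exchangeability, its conditional expectation given $z_1,\dots,z_j$ is $\mathbb E_{V_{j,s}}h$. This is a contradiction. ∎

*Proof of Theorem 4.* Let $h(z_1,\dots,z_s)$ be the probability that Algorithm 1 returns a bad hypothesis on this input. By Proposition 3, the hypothesis of Lemma 9 holds with $\Gamma=(1-\eta)t/n$. As $s$, $1/p$, and $1/\eta$ are polynomial in $n$, its condition on $N$ follows from $N\ge(nt)^{C_2}$. Hence $\bar h\le3p$ except with probability $e^{-(1-3\eta)tN/n}$.

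Fix a dataset with $\bar h\le3p$. A subsample in step 2 repeats a position with probability at most $s^2/N\le p$. The $J$ hypotheses of step 2 are thus independently bad with probability at most $4p$ each. The probability that at least $\gamma J$ of them are bad is at most
$$(4ep/\gamma)^{\gamma J}\le2^{-\gamma J}\le e^{-tN/n}.$$

Now suppose that the set $S$ of vertices with a bad hypothesis has size at most $\gamma J$, and let $\Pi$ be the random walk matrix of $\mathcal G_J$. By Proposition 1(1), a vertex $v$ can be bad after one repetition of step 3 only if $(\Pi1_S)(v)\ge2\gamma$. The number of such vertices is at most
$$\gamma^{-2}\Big\|\Pi\Big(1_S-\frac{|S|}J\mathbf 1\Big)\Big\|^2\le\frac{|S|}4.$$
After $\lceil\log_4J\rceil$ repetitions no bad vertex remains. The total failure probability is at most $2e^{-(1-3\eta)tN/n}\le e^{-(1-4\eta)tN/n}$. ∎

## Appendix A: Theory

### A.1 Proof of Theorem 5

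Put $\eta=1/\operatorname{ld}M$ and $t_0=C_0r^4/\eta^8$, and choose
$$t=\max\left\{t_0,\ \frac{t_0}{\beta_\varepsilon},\ \frac{\alpha_\varepsilon+1}{\eta\beta_\varepsilon}\right\},\qquad n=\left\lceil\Big(\alpha_\varepsilon+\frac{\beta_\varepsilon t}{\ln2}\Big)^k\right\rceil,$$
$$N=\left\lceil\max\left\{(nt)^{C_2},\ \frac{n\ln(1/\Delta)}{(1-4\eta)t}\right\}\right\rceil.$$
Both $n$ and $t$ are at least $t_0$ and at most polylogarithmic in $M$. By (1), $\mathcal L$ has an $(\varepsilon,e^{-t})$-guarantee on $n$ examples. Theorem 4 now gives the $(\varepsilon,\Delta)$-guarantee.

Since $\beta_\varepsilon\operatorname{ld}(1/\Delta)\le M^{1/k}$, we have $N\le M^{1/k}\operatorname{polylog}M$. By (3), the machine runs in polylogarithmic time on $M^{1/k}\operatorname{polylog}M$ processors. Simulating these on $\lceil M^{1/k}\rceil$ processors costs a polylogarithmic factor in time.

For $k=1$, the choice of $t$ gives $n\le\alpha_\varepsilon+1+\beta_\varepsilon t/\ln2\le(1+\eta)\beta_\varepsilon t/\ln2$. Therefore
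$$N\le\frac{1+\eta}{1-4\eta}\,\beta_\varepsilon\operatorname{ld}\frac1\Delta+\operatorname{polylog}M\le\big(1+O(1/\log M)\big)M.\qquad∎$$

### A.2 Proof of Proposition 6

*Part 1.* Let $\mathcal F=[0,1]$ and $\mathcal Z=\{0,1,\bot\}$. Put $\ell(f,\bot)=0$ and $\ell(f,z)=6\varepsilon|f-z|$ otherwise. For $j\in\{0,1\}$ let $\mathcal D_j$ be uniform on $\{j,\bot\}$, so that the regret is $3\varepsilon|f-j|$. Empirical risk minimisation fails only if all examples equal $\bot$, and so it has sample complexity $\operatorname{ld}(1/\delta)$.

Every hypothesis is bad for some $j$. On the input $(\bot,\dots,\bot)$, any algorithm therefore fails with probability at least $1/2$ for some $j$. Thus $\Delta\ge2^{-N-1}$, which gives $N\ge M-2$.

*Part 2.* We use the simplex, the standard extremal example for centre points. Put $D=d+1$ and $\mathcal Z=\{1,\dots,D\}$. Let $\mathcal F$ be the $d$-dimensional probability simplex with vertices $e_1,\dots,e_D$. For each $j\in\mathcal Z$ define a problem as follows.

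- The loss is $\ell_j(f,z)=2\varepsilon Df_j$, where $f_j$ is the $j$th coordinate of $f$.
- The distribution $\mathcal D_j$ gives mass $2^{-n}$ to $j$ and spreads the rest evenly.
- On $(z_1,\dots,z_l)$, the learner $\mathcal L_j$ returns $e_{z_1}$ if $l\le n$, and a vertex other than $e_j$ if $l>n$.

Under $\mathcal D_j$, the learner fails on $l$ examples with probability at most $2^{-l}$, as required. It is not defined as a risk minimiser; the bound concerns schemes that, like ours and the Radon machine, rely only on (1).

Every hypothesis has a coordinate of size at least $1/D$ and is thus bad for some problem. All $\mathcal L_j$ agree on calls of size at most $n$, so the law of the output given the data does not depend on $j$. Summing the failure probabilities gives
$$D\Delta\ge\sum_{\mathbf z\in\mathcal Z^N}\min_j\mathcal D_j^N(\mathbf z).$$

Let $U$ be uniform on $\mathcal Z$, and let $N_j$ count the occurrences of $j$ in $\mathbf z$. As $2^{-n}\le1/D$, we have $\mathcal D_j^N(\mathbf z)\ge2^{-nN_j}U^N(\mathbf z)$. Moreover, $\mathbb E_{U^N}2^{N_j}\le e^{N/D}$. By Markov's inequality and a union bound, all $N_j$ are at most $2N/D+\operatorname{ld}(2D)$ with $U^N$-probability at least $1/2$. Hence
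$$D\Delta\ge\tfrac12\,2^{-n(2N/D+\operatorname{ld}(2D))}.$$
Using $\operatorname{ld}(2D)\le n+1$, we obtain $\operatorname{ld}(1/\Delta)\le2nN/D+(n+1)^2$.

*Part 3.* In the same problems, the hypothesis of a block reveals only its first example. The preceding inequality therefore holds with $N/n$ in place of $N$. ∎

### A.3 Proof of Proposition 7

A Radon point of $r$ points lies in the convex hulls of two disjoint subfamilies. It can be bad only if at least two of the points are bad [1, 5]. A tree of Radon points of height two has $r^2$ leaves, and its root can be bad only if at least four leaves are bad.

Form a *layer* of $J$ such trees, and attach each leaf independently to a uniformly random one of $J$ inputs. Put $b_0=J/(200r^8)$. Let $1\le b\le b_0$ and $a=\lceil b/2\rceil$. The probability that some set of $b$ inputs supplies at least four leaves in each of $a$ trees is at most
$$\binom Jb\binom Ja\Big(\frac{r^2b}J\Big)^{4a}\le\Big(\frac{eJ}b\Big)^{2a}\Big(\frac{2eJ}b\Big)^a\Big(\frac{r^2b}J\Big)^{4a}=\Big(\frac{2e^3r^8b}J\Big)^a\le4^{-a}.$$
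These bounds sum to at most $2/3$. So there is a layer that at least halves the number of bad hypotheses whenever this number is at most $b_0$. Stacking $\lceil\operatorname{ld}J\rceil$ copies of it removes all of them.

Initially, more than $b_0$ hypotheses are bad with probability at most $(e/6)^{b_0}\le\Delta$. Finally, a Radon point is obtained from a kernel vector of a $(d+1)\times r$ matrix. Such a vector can be computed in $O(\log^2r)$ arithmetic steps on $\operatorname{poly}(r)$ processors [27, 28]. ∎

## Appendix B: Construction of the Centre

We prove Proposition 1. The construction and the moment argument are those of [2]. We use the following result, which is [2, Lemma 12] with unit weights and accuracy $1/2$, and which rests on [12, 13].

> Given non-zero vectors $q_1,\dots,q_m\in\mathbb R^{d+1}$, a deterministic algorithm with $\operatorname{poly}(m,d)$ operations finds a subspace $V$ of dimension $d'\ge1$ that contains $m'\ge d'm/(d+1)$ of the vectors, and an isomorphism $A:V\to\mathbb R^{d'}$ with
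> $$\frac1{m'}\sum_{q_i\in V}\frac{(Aq_i)(Aq_i)^\top}{\|Aq_i\|^2}\succeq\frac1{2d'}\,\mathrm{Id}.$$

There, $A$ is represented by a positive definite matrix. A Cholesky factorisation recovers $A$ up to an orthogonal map, which suffices.

Write $\hat f=(f,1)$ and apply this result to $\hat f_1,\dots,\hat f_m$. Let $u(f)=A\hat f/\|A\hat f\|$ if $\hat f\in V$, and $u(f)=0$ otherwise. Define
$$\varphi(f)=\frac{\big(u(f),\,u(f)u(f)^\top\big)}{\sqrt2},\qquad c=\frac{\sum_{\hat f_i\in V}f_i/\|A\hat f_i\|}{\sum_{\hat f_i\in V}1/\|A\hat f_i\|}.$$
With the Frobenius inner product on matrices, $\|\varphi\|\le1$. The mean $\bar u=\frac1m\sum_iu(f_i)$ is a positive multiple of $A\hat c$, and $\frac1m\sum_iu(f_i)u(f_i)^\top\succeq4\gamma\,\mathrm{Id}$.

*Part 1.* If $c\notin K$, then $\bar u$ lies outside the convex cone $\{\lambda A\hat f:\lambda>0,\ f\in K,\ \hat f\in V\}$. By separation, there is a unit vector $v$ with $\langle v,\bar u\rangle\ge0$ and $\langle v,u(f)\rangle\le0$ for all $f\in K$. If the cone is empty, take $v=\bar u/\|\bar u\|$.

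For the unit vector $b=(v,vv^\top)/\sqrt2$ we have
$$\langle b,\varphi(f)\rangle=\chi(\langle v,u(f)\rangle),\qquad\chi(\lambda)=\frac{\lambda+\lambda^2}2.$$
As $\chi\le0$ on $[-1,0]$, this is non-positive on $K$. Its average over the $f_i$ is at least $(0+4\gamma)/2=2\gamma$.

*Part 2.* Extend $A$ linearly to $\mathbb R^{d+1}$. For any $V$, $A$, $v$, and $\lambda$, the set $\{f:\langle v,u(f)\rangle>\lambda\}$ is a Boolean combination of sign conditions on three polynomials of degree at most two:
$$\operatorname{dist}(\hat f,V)^2,\qquad\langle v,A\hat f\rangle,\qquad\langle v,A\hat f\rangle^2-\lambda^2\|A\hat f\|^2.$$
The class of all these sets therefore has VC dimension $O(r^2)$.

For a class of VC dimension $d_0$, an iid sample of size $O(\gamma^{-2}(d_0\ln(1/\gamma)+\ln(1/\xi)))$ estimates all probabilities to within $\gamma/2$, except with probability $\xi$ [29]. Our $m$ is large enough for this. For a random variable $Y\in[-1,1]$,
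$$\mathbb E\chi(Y)=\int_{-1}^1\chi'(\lambda)\,P(Y>\lambda)\,d\lambda,\qquad\text{and}\qquad\int_{-1}^1|\chi'|\le2.$$
So the empirical and true means of $\chi(\langle v,u(f)\rangle)$ differ by at most $\gamma$, simultaneously for all $V$, $A$, and $v$. Together with part 1, this proves the claim. ∎
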